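# Sunspot equilibria are unstable in games of strategic complements when higher-order beliefs merge

Claude

*Autonomous unpublished manuscript*

**Abstract**

Myopic players learn by averaging past play in a Bayesian game of strategic complements, with bounded payoffs, compact Euclidean action sets and an absolutely continuous prior. Two signals *merge* if the $k$th-order beliefs they induce become close as $k$ grows. An equilibrium that, with positive probability, mixes or separates merged signals is unstable to small errors. In finite games with an atomless random subsidy and fixed averaging weights, error-free learning from any fixed start treats merged signals alike with probability tending to one. For compact signal spaces and beliefs continuous in total variation, merging is also necessary for these conclusions. Nondegenerate Gaussian sunspots never support a stable sunspot equilibrium. A scalar sunspot with a positive, bounded, differentiable density, observed with small log-concave noise, can support one if and only if its density is not log-concave.

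*JEL classification:* C72; C73; D83

*Keywords:* Sunspots; Correlated equilibrium; Learning in games; Supermodular games; Higher-order beliefs

## 1. Introduction

Firms that compete in prices receive a good deal of news with no bearing on costs or demand. When prices are strategic complements, such news can be self-fulfilling: a firm raises its price on a rumor because its rivals have probably heard something similar. The result is a sunspot equilibrium [7], or a correlated equilibrium [3]. Applied work usually leaves this news out of the model.

When is that justified? Echenique and Edlin [13] settle the case of news that is independent across players. Conditioning on such news amounts to mixing, and they prove that strict complementarities make an equilibrium in which at least two players mix unstable under learning. At the other extreme, a public coin that selects between two strict equilibria is perfectly stable. Most information lies between these extremes.

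We find the dividing line. Take two signals of one player. Compare her beliefs about the others' signals, then her beliefs about their beliefs about signals, and so on. Say that the two signals *merge* if the discrepancy vanishes as the order grows. This is a property of the information alone. For absolutely continuous priors and learning rules that average past play, we prove the following.

1. Every equilibrium of a game of strategic complements is either stable to small errors under all the rules, or unstable under all of them. A stable equilibrium is almost surely pure and treats merged signals alike (Theorem 1).
2. In finite games the conclusion is global and needs no errors. Fix the initial beliefs and signal-independent averaging weights, and draw a subsidy to high actions from an atomless distribution. The probability that two merged signals lead to different actions tends to zero, whether or not play converges (Theorem 2).
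3. For compact signal spaces with continuous beliefs, the criterion is exact. Any two signals that do not merge are separated in a stable equilibrium of some finite game of strict strategic complements (Theorem 3).

The criterion can be evaluated in the standard models. With nondegenerate Gaussian information, in any dimension, stable behavior depends only on higher-order expectations of the fundamentals (Theorem 5). For a regular scalar sunspot observed with small log-concave noise, log-concavity of the sunspot is necessary and sufficient for all sunspot equilibria to be unstable (Theorem 6). So a logistic sunspot cannot coordinate play stably, and a Student-$t$ sunspot can.

Milgrom and Roberts [22] bound adaptive play by the extremal equilibria, which leaves all sunspot equilibria as candidates. Hofbauer and Sandholm [19] and Benaïm and Faure [6] prove convergence of stochastic fictitious play, where the shocks are independent across players. Beggs [5] studies the learning of threshold strategies with binary actions, and Woodford [29] shows that a public sunspot can be learned in a macroeconomic model. Angeletos [2] and Mitkov [24] construct equilibria with noisy private sunspots, and Fehr et al. [16] study such signals in the laboratory. In the finite case, almost every joint distribution is a strict correlated equilibrium of some game [9]. We know of no earlier characterization of the information that can support stable behavior.

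Several of our tools have antecedents. The argument for instability is a contagion argument, in the tradition of Morris, Rob and Shin [25] and Frankel, Morris and Pauzner [17]. Our distance uses the Prokhorov recursion of Chen et al. [8]. Theirs starts from beliefs about fundamentals, so it assigns distance zero to any two sunspot signals. Ours starts with all signals distinct. Games that test beliefs appear in [11], and the use of order to obtain generic stability goes back to Hirsch [18]. Morris and Yildiz [26] show how fat tails shape a player's belief about her rank, a mechanism that we use in Theorem 6.

A small example shows what is at stake. Two players decide whether to invest, with the payoffs in Fig. 1.

| | Invest | Wait |
|---|---|---|
| **Invest** | $1/2,\ 1/2$ | $-1/2,\ 0$ |
| **Wait** | $0,\ -1/2$ | $0,\ 0$ |

Fig. 1. An investment game.

They see payoff-irrelevant standard normal signals with correlation $r\in(0,1)$. It is an equilibrium to invest exactly when one's signal is positive. Almost every type has a unique best reply, so the indifference that drives the argument in [13] is absent. Yet the best reply to a threshold $h$ is the threshold $h/r$, so any displacement grows.

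Now let each player see only the sign of her signal. The same behavior is an equilibrium, with the same joint distribution of actions, and it is strict and stable. Stability therefore cannot be read from the correlated distribution of play. It depends on the information that generates it.

Section 2 contains definitions and Section 3 the learning model. The main results are in Section 4. Section 5 treats one-time perturbations of beliefs, and Section 6 determines which signals merge in three familiar settings. Theorems 1–4 are proved in Section 7.

## 2. Preliminaries

### 2.1. Orders

Euclidean spaces carry the coordinatewise order. For a vector $a$, let $e(a)$ be the sum of its coordinates, $|a|$ its $\ell^1$ norm and $a^+=a\vee0$. The vector of ones is $\mathbf 1$. A compact sublattice contains the supremum and infimum of each of its non-empty subsets [27].

For a probability measure $\mu$ on a compact sublattice, $\hat\mu$ and $\check\mu$ denote the supremum and infimum of its support. We identify points with point masses, and write $\mu\le\mu'$ for first-order stochastic dominance. Dominance can be tested on continuous increasing functions, and is equivalent to the existence of an ordered coupling [20]. Let $W$ be the Wasserstein distance for the cost $|a-a'|$. If $\mu\le\mu'$, then $W(\mu,\mu')=\int e\,d\mu'-\int e\,d\mu$.

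### 2.2. Information structures

The players are $N=\{1,\dots,n\}$, with $n\ge2$. An ***information structure*** consists of standard Borel spaces $X_0,X_1,\dots,X_n$ and a prior $P$ on their product. Elements $\theta$ of $X_0$ are states of nature. Elements of $X_i$ are the signals, or types, of player $i$. The product $X_{-i}=\prod_{j\ne i}X_j$ includes the factor $X_0$.

As in Milgrom and Weber [23], we assume throughout that $P$ is absolutely continuous with respect to the product of its marginals $P_j$. Fix a version $\pi_i(x)$ of the conditional law on $X_{-i}$ that is absolutely continuous with respect to $\bigotimes_{j\neq i}P_j$ for every $x\in X_i$. The assumption allows all finite structures and all structures with a Lebesgue density. It excludes a continuous public signal, and exact observation of a continuous state.

The structure is ***extrinsic*** if $X_0$ is a singleton. It is ***compact*** if, for each $i\in N$, the space $X_i$ is compact metric, $P_i$ has full support, and $\pi_i$ is continuous in total variation.

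### 2.3. Games, strategies and beliefs

**Definition 1.** A ***game of strategic complements*** (GSC) $\Gamma$ gives each player a compact sublattice $S_i$ of a Euclidean space and a payoff $u_i(\theta,a_i,a_{-i})$ such that

1. $u_i$ is Borel, $|u_i|\le M$ for a constant $M$, and $u_i$ is continuous in actions, uniformly in $\theta$;
2. $u_i$ is supermodular in $a_i$;
3. if $a_i<a_i'$, then $u_i(\theta,a_i',a_{-i})-u_i(\theta,a_i,a_{-i})$ is weakly increasing in $a_{-i}$.

It is a ***game of strict strategic complements*** (GSSC) if this difference is strictly increasing. It is ***finite*** if each $S_i$ is finite.

These games originate with Topkis and Vives [27,28]. We impose no order on states or signals. For $c\in\mathbf R$, let $\Gamma^c$ be the game with payoffs $u_i+c\,e(a_i)$. We call $c$ a subsidy.

A ***belief*** of player $i$ is a probability measure $\nu$ on $X_0\times S_{-i}$. An ***$\eta$-best reply*** to $\nu$ is an action whose expected payoff is within $\eta$ of the maximum. A ***strategy*** is a Borel kernel $\sigma_i$ from $X_i$ to $S_i$. A profile $\sigma$ and the law $\pi_i(x)$ induce a belief $q_i[\sigma](x)$.

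The profile is an ***equilibrium*** if $\sigma_i(x)$ is supported on best replies to $q_i[\sigma](x)$ for all $i$ and $x$. Requiring this at every $x$ loses nothing, since changing a strategy on a null set changes no belief. In an extrinsic structure, a ***sunspot equilibrium*** is one that is not almost surely equal to a fixed action profile. Properly mixed equilibria are included.

Define the distance between profiles, and the aggregate action, by
$$\rho(\sigma,\sigma')=\sum_{i\in N}\int W(\sigma_i(x),\sigma_i'(x))\,dP_i(x),\qquad m(\sigma)=\sum_{i\in N}\iint e\,d\sigma_i(x)\,dP_i(x).$$
Then $|m(\sigma)-m(\sigma')|\le\rho(\sigma,\sigma')$. For a system of beliefs $\nu=(\nu_i(x))$, the average forecast is
$$F(\nu)=\frac1{n-1}\sum_{i\in N}\iint e(a_{-i})\,d\nu_i(x)\,dP_i(x).$$
Note that $F(q[\sigma])=m(\sigma)$.

### 2.4. Merging of higher-order beliefs

Let $d_i^0$ be the discrete $0$–$1$ metric on $X_i$. On $X_0$, let $d_0^k$ be the discrete metric for every $k$. Call Borel sets $A,A'\subseteq X_{-i}$ ***$(k,\varepsilon)$-apart*** if
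$$\max_{j\ne i}d_j^k(y_j,y_j')\ge\varepsilon\quad\text{for all }y\in A,\ y'\in A',$$
where the maximum includes $j=0$. Define $d_i^{k+1}(x,x')$ as the infimum of the $\varepsilon>0$ such that
$$\pi_i(x)(A)+\pi_i(x')(A')\le1+\varepsilon\quad\text{whenever }A,A'\text{ are }(k,\varepsilon)\text{-apart}.\tag{1}$$
This is the Prokhorov distance between $\pi_i(x)$ and $\pi_i(x')$, written symmetrically, when opponents' signals are compared by $d^k$. Condition (1) holds for every $\varepsilon>d_i^{k+1}(x,x')$.

The number $d_i^1(x,x')$ is the total variation distance between $\pi_i(x)$ and $\pi_i(x')$. So $d^1\le d^0$, and by induction $d^{k+1}\le d^k$.

**Definition 2.** Let $d_i=\lim_kd_i^k$. Signals $x,x'\in X_i$ ***merge*** if $d_i(x,x')=0$.

With independent signals, merging occurs at the first order. In general it may occur only in the limit.

## 3. Learning model

Each player role is filled by a large population, and the game is played repeatedly with fresh signals. Players start with a conjecture $\sigma^0$ about behavior. After each date they observe the distribution of states and opponents' actions that accompanied each of their own signals.

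**Definition 3.** Let $\eta\ge0$. An ***$\eta$-path from $\sigma^0$*** is a sequence of profiles $\sigma^t$ and beliefs $\nu^t$, $t\ge1$, such that $\sigma_i^t(x)$ is supported on $\eta$-best replies to
$$\nu_i^t(x)=\sum_{\tau=0}^{t-1}w_i^{t,\tau}(x)\,q_i[\sigma^\tau](x).$$
The weights are non-negative and Borel, sum to one, and satisfy $w_i^{t,\tau}(x)\to0$ as $t\to\infty$ for each $\tau$ and $x$.

Cournot adjustment, fictitious play and discounted fictitious play are examples. Different types may use different rules. The tolerance $\eta$ accommodates optimization errors, small bounded payoff shocks, and errors in beliefs that are uniformly small in total variation.

**Definition 4.** An equilibrium $\sigma$ is ***stable*** if for every $\delta>0$ there is $\eta>0$ such that $\rho(\sigma^t,\sigma)\le\delta$ at all dates on every $\eta$-path from $\sigma$.

It is ***unstable*** if there is $\delta>0$ with the following property. For every $\eta>0$ there are measurable maps $b_i$, assigning an $\eta$-best reply to each belief, such that every path from $\sigma$ with $\sigma_i^t(x)=b_i(\nu_i^t(x))$ satisfies
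$$|m(\sigma^t)-m(\sigma)|\ge\delta\quad\text{and}\quad|F(\nu^t)-m(\sigma)|\ge\delta\qquad\text{for all large }t.$$

Instability demands more than the failure of stability. An arbitrarily small bias must move both play and forecasts a fixed distance, permanently, whatever the weights.

## 4. Instability and merging

### 4.1. Intuition for the results

Compare equilibrium play with the play of a population that leans slightly toward high actions. A type in the second population acts at least as high as any equilibrium type whose beliefs are close to her own, because the bias outweighs the difference in beliefs.

In the next round her opponents already behave in this way. So she also acts at least as high as any equilibrium type whose second-order beliefs are close to hers. Complementarity lets the same small bias be used again in each round, and after $k$ rounds the comparison extends to all types that are close in $d^k$. If two signals merge, each is eventually pulled up to the action of the other. By symmetry, a downward bias pulls each down to the action of the other.

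If two signals do not merge, the recursion preserves a family of distinctions, each of which can be detected from beliefs about the others. We turn these distinctions into bets on opponents' actions, and the bets sustain one another.

### 4.2. Main results

**Theorem 1.** *Every equilibrium $\sigma$ of a GSC is either stable or unstable. If it is stable, then for each $i$ and $P_i$-almost every $x$, the measure $\sigma_i(x)$ is a point mass, and $\sigma_i(x')=\sigma_i(x)$ for every $x'$ that merges with $x$.*

The next result concerns exact best replies from an arbitrary starting point.

**Theorem 2.** *Let $\Gamma$ be a finite GSC. Fix a profile $\sigma^0$, and weights that depend only on the player and the dates. For each $c\in\mathbf R$, let $(\sigma^{t,c})$ be any $0$-path of $\Gamma^c$ from $\sigma^0$ with these weights. Suppose $x,x'\in X_i$ merge.*

*For every $\varepsilon>0$ there is $T$ such that, at each $t\ge T$, $\sigma_i^{t,c}(x)$ and $\sigma_i^{t,c}(x')$ are the same pure action for all $c$ outside a union of fewer than $\#S_i$ intervals of length $2\varepsilon$. The intervals may depend on $t$. In particular, if $c$ is drawn from an atomless distribution, the (outer) probability that the two types fail to take the same pure action at date $t$ tends to zero.*

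In compact structures, the merging hypothesis cannot be weakened in either theorem.

**Theorem 3.** *Let the information structure be compact, and let $\varepsilon\in(0,1)$. There are a finite GSSC $\Gamma$, a non-empty open interval $I$, pure profiles $L\le H$, and a finite partition of each $X_i$, $i\in N$, into cells of positive probability, with these properties.*

1. *If $d_i(x,x')>\varepsilon$, then in any profile supported between $L$ and $H$, no action is used both in the cell of $x$ and in the cell of $x'$.*
2. *For every $c\in I$, every $0$-path of $\Gamma^c$ from $L$ stays between $L$ and $H$.*
3. *For all but countably many $c\in I$, the game $\Gamma^c$ has a stable pure equilibrium between $L$ and $H$.*

**Proofs.** See Section 7.

**Corollary 1.** *For a compact extrinsic information structure, the following are equivalent.*

1. *Any two signals of the same player merge.*
2. *Every sunspot equilibrium of every GSC is unstable.*
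3. *No finite GSSC has a stable sunspot equilibrium.*

*The first statement implies the other two without compactness.*

**Proof.** Theorem 1 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. If 1 fails, apply Theorem 3 with $\varepsilon$ below some value $d_i(x,x')$. The resulting stable equilibrium is not almost surely constant, so 3 fails. □

**Remarks.**

1. Stable equilibria typically exist. Lemma 3 below, applied to the smallest and largest profiles, shows that a finite GSC has one for all but countably many subsidies.
2. The departure in Theorem 1 is large. If all signals merge, the proof shows that under an arbitrarily small upward bias every type ends up, in the limit, weakly above every action that her player uses in $\sigma$.
3. The game in Theorem 3 has multidimensional actions. We do not claim that one dimension always suffices, though two actions suffice in Theorem 6.

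## 5. One-time perturbations

Echenique and Edlin [13] call an equilibrium unstable when some arbitrarily small error in initial beliefs is never corrected. Definition 4 uses recurring errors instead. With strict complementarities, our notion implies a version of theirs.

Say that a game has ***no ties at the extremes*** if almost every type has a unique best reply when all opponents always take their largest actions, and likewise when they always take their smallest actions.

**Theorem 4.** *Let $\sigma$ be an unstable equilibrium of a GSSC with no ties at the extremes. For every $\delta>0$ there are $\gamma>0$ and a profile $\sigma^0$ with $\rho(\sigma^0,\sigma)<\delta$ such that*
$$|m(\sigma^t)-m(\sigma)|\ge\gamma\quad\text{and}\quad|F(\nu^t)-m(\sigma)|\ge\gamma\qquad\text{for all }t\ge1$$
*on every $0$-path from $\sigma^0$ whose weights $w_i^{t,0}(x)$ are all positive.*

**Proof.** See Section 7.

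Fictitious play, with or without discounting, satisfies the condition on the weights. For independent randomization, the theorem in [13] allows more general lattices and is stated for weakly monotone beliefs, so it is not a special case of ours.

## 6. Which signals merge

We consider (1) finite signals, (2) Gaussian signals and (3) noisy observations of a scalar sunspot.

(1) With finitely many signals, nothing happens after the first order.

**Proposition 1.** *In a finite extrinsic structure where each signal has positive probability, $x$ and $x'$ merge if and only if $\pi_i(x)=\pi_i(x')$. Hence all signals merge if and only if the players' signals are independent.*

**Proof.** Call two signals of a player equivalent if they induce the same $\pi_i$. Equivalent signals have $d_i^1=0$.

The density of $P$ with respect to the product of its marginals depends only on equivalence classes. So inequivalent signals induce different distributions over profiles of opponents' classes. Let $\gamma\in(0,1]$ be a lower bound for the total variation distance between two such distributions.

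We claim that $d^k\ge\gamma$ on all inequivalent pairs. This holds for $k=0$. If it holds for $k$, any union of class profiles is $(k,\gamma)$-apart from its complement. For a suitable union, (1) then fails for every $\varepsilon<\gamma$, which proves the claim for $k+1$. □

Among finite devices, then, the independent ones covered by [13] are the only ones that never support a stable sunspot equilibrium. Continuous signals are different.

**Proposition 2.** *For each $i\in N$, let $X_i$ be a Euclidean space, $V_i$ a subspace, and $\pi_i$ uniformly continuous in total variation. Suppose that whenever $x'-x\in V_i$, there is a coupling $(Y,Y')$ of $\pi_i(x)$ and $\pi_i(x')$ such that, almost surely, $Y_0=Y_0'$ and*
$$Y_j'-Y_j\in V_j,\qquad\|Y_j'-Y_j\|\le\|x'-x\|\qquad\text{for all }j\in N\setminus\{i\}.$$
*Then $x$ and $x'$ merge whenever $x'-x\in V_i$.*

**Proof.** Fix $\varepsilon>0$. Choose $r>0$ so that $d_i^1\le\varepsilon$ for signals within distance $r$, for all $i$. We show that $d_i^k(x,x')\le\varepsilon$ whenever $x'-x\in V_i$ and $\|x'-x\|\le kr$. The case $k=0$ is trivial.

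Assume the claim for $k$, and let $\|x'-x\|\le(k+1)r$. Pick $x''$ on the segment from $x$ to $x'$, within $kr$ of $x$ and within $r$ of $x'$. Let $A,A'$ be $(k,\varepsilon')$-apart, where $\varepsilon'>\varepsilon$. Under the coupling of $\pi_i(x)$ and $\pi_i(x'')$, the events $Y\in A$ and $Y''\in A'$ are almost surely disjoint, by the inductive hypothesis. Therefore
$$\pi_i(x)(A)+\pi_i(x')(A')\le\pi_i(x)(A)+\pi_i(x'')(A')+\varepsilon\le1+\varepsilon .$$
So (1) holds for every $\varepsilon'>\varepsilon$, and $d_i^{k+1}(x,x')\le\varepsilon$. □

(2) Write $E_j$ for expectation given $j$'s signal. The ***higher-order expectations*** of player $i$ are the variables $E_iE_{j_1}\cdots E_{j_l}\theta$, for $l\ge0$.

**Theorem 5.** *Let the state and the signals be jointly normal vectors of any finite dimensions, with a nonsingular joint covariance matrix. Two signals with the same higher-order expectations merge. So in every GSC, each stable equilibrium is almost surely a pure function of higher-order expectations. If there is no state, every sunspot equilibrium is unstable.*

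**Proof.** By affine changes of coordinates, take each of $x_0=\theta,x_1,\dots,x_n$ to be standard normal. Put $\Sigma_{ji}=E[x_jx_i^{\top}]$. By the Cauchy–Schwarz inequality, $\Sigma_{ji}$ has operator norm at most one.

The law $\pi_i(x+v)$ is the translate of $\pi_i(x)$ by $(\Sigma_{ji}v)_{j\ne i}$. These laws have Lebesgue densities, so $\pi_i$ is uniformly continuous in total variation.

Higher-order expectations are the linear maps $\Sigma_{0j_l}\Sigma_{j_lj_{l-1}}\cdots\Sigma_{j_1i}$ applied to $x_i$, with $\Sigma_{0i}$ for $l=0$. Let $V_i$ be their common kernel. Then $\Sigma_{0i}V_i=\{0\}$ and $\Sigma_{ji}V_i\subseteq V_j$. Translation is therefore a coupling of the kind required by Proposition 2. Theorem 1 gives the remaining statements. □

Types with the same beliefs about fundamentals at all orders can behave differently in equilibrium [15,21]. With Gaussian information and complementarities, they cannot do so stably.

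(3) Let the structure be extrinsic, with $x_i=\xi+\lambda z_i$ and $\lambda>0$. The sunspot $\xi$ has an everywhere positive density $f$ on $\mathbf R$. The noises $z_i$ have a common log-concave density $g$, and $\xi,z_1,\dots,z_n$ are independent. Conditional laws are given by Bayes' formula.

**Theorem 6.**

1. *If $f$ is log-concave, all signals merge for every $\lambda>0$. So every sunspot equilibrium of every GSC is unstable.*
2. *If $f$ is bounded, differentiable and not log-concave, then for every sufficiently small $\lambda$ there is $p\in(0,1)$ for which the GSSC*
$$S_i=\{0,1\},\qquad u_i(a)=a_i\Big(\frac1{n-1}\sum_{j\ne i}a_j-p\Big)$$
*has a stable sunspot equilibrium.*

**Proof.** Given $x_i=x$, the density of $\xi$ is proportional to $f(\xi)g((x-\xi)/\lambda)$. Since $g$ is log-concave, this family has the monotone likelihood ratio property. So $\xi$ is stochastically increasing in $x$.

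*Part 1.* The noise $\zeta=x-\xi$ has conditional density proportional to $g(\zeta/\lambda)f(x-\zeta)$. Since $f$ is log-concave, $\zeta$ is also stochastically increasing in $x$; this is Efron's observation [14]. For $x<x'$, the quantile coupling $(\xi,\xi')$ of the two posteriors therefore satisfies $0\le\xi'-\xi\le x'-x$.

Adding the same noises $\lambda z_j$ to $\xi$ and $\xi'$ gives the coupling in Proposition 2, with $V_j=\mathbf R$. Moreover,
$$d_i^1(x,x')\le(n-1)\sup_{0\le h\le(x'-x)/\lambda}\int|g(z+h)-g(z)|\,dz,$$
so $\pi_i$ is uniformly continuous. Proposition 2 and Corollary 1 apply.

*Part 2.* Let $G$ be the distribution function of $g$. Let $R(x)$ be the probability that type $x$ assigns to a given opponent's signal exceeding $x$. Since $\int g\,(1/2-G)=0$,
$$R(x)-\frac12=\frac{\int[f(x-\lambda z)-f(x)]\,g(z)\,(1/2-G(z))\,dz}{\int f(x-\lambda z)g(z)\,dz}.$$
For fixed $x$, the ratio $|f(x-h)-f(x)|/|h|$ is bounded, and $g$ has a finite mean. Dominated convergence gives
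$$\lim_{\lambda\to0}\frac{R(x)-1/2}{\lambda}=\kappa\,\frac{f'(x)}{f(x)},\qquad\kappa=\int z\,(G(z)-1/2)\,g(z)\,dz>0 .$$
As $f$ is not log-concave, there are $x^-<x^+$ such that $f'/f$ is strictly larger at $x^+$ than at $x^-$. So $R(x^-)<R(x^+)$ for all small $\lambda$.

Take any $p\in(R(x^-),R(x^+))$. Let $L$ prescribe action 1 exactly above $x^+$, and $H$ exactly above $x^-$. Against $L$, a type above $x^+$ expects an average action of at least $R(x^+)$, and strictly prefers 1. Against $H$, a type at or below $x^-$ expects at most $R(x^-)$, and strictly prefers 0. Lemma 3 below, with $c=-p$, gives a stable equilibrium between $L$ and $H$ for all but countably many such $p$. It uses both actions with positive probability. □

## 7. Proofs

We need three lemmas. The first compares best replies, the second turns merging into a comparison of beliefs, and the third produces stable equilibria. Replacing every action by its negative preserves Definition 1, so each statement about upper bounds has a dual about lower bounds.

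A Borel set $E\subseteq X_0\times S_{-i}$ is ***increasing*** if $(\theta,a)\in E$ and $a\le a'$ imply $(\theta,a')\in E$. Write $\nu'\preceq_\eta\nu$ if $\nu'(E)\le\nu(E)+\eta$ for all increasing $E$, and write $\preceq$ for $\preceq_0$. If $\sigma'\le\sigma$ at almost every signal, then $q_i[\sigma'](x)\preceq q_i[\sigma](x)$ for every $x$.

The best replies to $\nu$ in $\Gamma^c$ form a compact sublattice. Its largest element $\beta_i^c(\nu)$ is increasing in $c$ and in $\nu$ [27]. For $\varepsilon\in(0,1]$, put
$$b_i^\varepsilon(\nu)=\max\{a\in S_i:a\le\beta_i^\varepsilon(\nu)+\varepsilon\mathbf 1\},\qquad\eta(\varepsilon)=\frac{\varepsilon^2}{4M+1}.$$
The maximum exists because the set is a non-empty compact sublattice. The map $b_i^\varepsilon$ is increasing in $\varepsilon$ and $\nu$. Both $\beta_i^c$ and $b_i^\varepsilon$ are measurable, by the measurable maximum theorem [1].

We have $\beta_i^\varepsilon\le b_i^\varepsilon\le\beta_i^\varepsilon+\varepsilon\mathbf 1$. So, given $\eta>0$, uniform continuity of payoffs implies that for all small $\varepsilon$ the action $b_i^\varepsilon(\nu)$ is an $\eta$-best reply in $\Gamma$, for every $\nu$.

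**Lemma 1.** *Let $\nu'\preceq_\eta\nu$ and $\varepsilon>0$. Let $a'$ be an $\eta$-best reply to $\nu'$ in $\Gamma^c$, and $a$ a best reply to $\nu$ in $\Gamma^{c+\varepsilon}$. Then*
$$\varepsilon\,|(a'-a)^+|\le(4M+1)\eta.$$
*In particular:*

*(a) if $c=0$, $\varepsilon\le1$ and $\eta\le\eta(\varepsilon)$, then $a'\le b_i^\varepsilon(\nu)$;*

*(b) if $\Gamma$ is finite, then $a'\le a$ whenever $\eta$ is below a positive bound that depends only on $\Gamma$ and $\varepsilon$.*

**Proof.** Let $v(\cdot,\nu)$ be expected payoff in $\Gamma^c$. The function $u_i(\theta,a',a_{-i})-u_i(\theta,a\wedge a',a_{-i})$ takes values in $[-2M,2M]$, and its upper level sets are increasing. Integrating over levels gives
$$v(a',\nu)-v(a\wedge a',\nu)\ge v(a',\nu')-v(a\wedge a',\nu')-4M\eta\ge-(4M+1)\eta .$$
By supermodularity, $v(a\vee a',\nu)-v(a,\nu)\ge-(4M+1)\eta$. Optimality of $a$ in $\Gamma^{c+\varepsilon}$ gives
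$$v(a\vee a',\nu)-v(a,\nu)+\varepsilon|(a'-a)^+|\le0,$$
and the inequality follows. In case (a), take $a=\beta_i^\varepsilon(\nu)$ to get $a'\le a+\varepsilon\mathbf 1$. In case (b), the positive values of $|(a'-a)^+|$ are bounded away from zero. □

**Lemma 2.** *Let $\sigma,\sigma'$ be profiles and $\eta\in(0,1]$. Suppose that $\hat\sigma_j'(y')\le\check\sigma_j(y)$ for each $j\in N$ whenever $d_j^k(y,y')<\eta$. Then $q_i[\sigma'](x')\preceq_\eta q_i[\sigma](x)$ whenever $d_i^{k+1}(x,x')<\eta$.*

**Proof.** Let $E$ be increasing, and put
$$A=\{y\in X_{-i}:(y_0,\check\sigma_{-i}(y))\notin E\},\qquad A'=\{y'\in X_{-i}:(y_0',\hat\sigma'_{-i}(y'))\in E\}.$$
Suppose $y\in A$ and $y'\in A'$ had $d_j^k(y_j,y_j')<\eta$ for all $j\ne i$. Then $y_0=y_0'$ and $\hat\sigma'_{-i}(y')\le\check\sigma_{-i}(y)$, which is impossible since $E$ is increasing. So the two sets are $(k,\eta)$-apart. By (1),
$$q_i[\sigma'](x')(E)\le\pi_i(x')(A')\le1-\pi_i(x)(A)+\eta\le q_i[\sigma](x)(E)+\eta.\qquad\square$$

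**Lemma 3.** *Let $\Gamma$ be a finite GSC, $I$ an open interval and $L\le H$ pure profiles. Suppose that $\beta^c(q[L])\ge L$ and $\beta^c(q[H])\le H$ at every signal, for all $c\in I$. Then, for all but countably many $c\in I$, the game $\Gamma^c$ has a stable pure equilibrium between $L$ and $H$.*

**Proof.** Iterate $s\mapsto\beta^c(q[s])$ from $H$. The iterates decrease and remain above $L$. By dominated convergence, their pointwise limit $s^c$ is an equilibrium of $\Gamma^c$. It is increasing in $c$, so $c\mapsto m(s^c)$ is continuous outside a countable set.

Let $c$ be a point of continuity, and take $\varepsilon>0$ with $c\pm\varepsilon\in I$. Choose $\eta>0$ small enough for Lemma 1(b) and its dual. Any $\eta$-best reply in $\Gamma^c$ to a belief between $q_i[s^{c-\varepsilon}](x)$ and $q_i[s^{c+\varepsilon}](x)$ then lies between $s_i^{c-\varepsilon}(x)$ and $s_i^{c+\varepsilon}(x)$. By induction on $t$, every $\eta$-path from $s^c$ stays between these two profiles. Hence
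$$\rho(\sigma^t,s^c)\le m(s^{c+\varepsilon})-m(s^{c-\varepsilon}),$$
and the right side tends to zero with $\varepsilon$. □

**Proof of Theorem 1.** Define pure profiles by
$$s^{\varepsilon,0}=\hat\sigma,\qquad s_i^{\varepsilon,k+1}(x)=b_i^\varepsilon\big(q_i[s^{\varepsilon,k}](x)\big).$$
Best replies form a compact sublattice, so $\hat\sigma_i(x)$ is a best reply to $q_i[\sigma](x)$. Lemma 1(a) gives $s^{\varepsilon,0}\le s^{\varepsilon,1}$. By induction, $s^{\varepsilon,k}$ is increasing in $k$, and it is also increasing in $\varepsilon$. Put
$$\overline s^{\,\varepsilon}=\lim_{k\to\infty}s^{\varepsilon,k},\qquad\overline s=\lim_{\varepsilon\downarrow0}\overline s^{\,\varepsilon}.$$
Define $\underline s^{\,\varepsilon}$ and $\underline s$ dually. Then $\underline s\le\check\sigma\le\hat\sigma\le\overline s$.

*Step 1. If $\underline s=\overline s$ almost everywhere, then $\sigma$ is stable.*

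On an $\eta(\varepsilon)$-path from $\sigma$ we have $\hat\sigma^t\le s^{\varepsilon,t}$ for all $t$. Indeed, this holds at $t=0$. If it holds before date $t$, then $\nu_i^t(x)\preceq q_i[s^{\varepsilon,t-1}](x)$, and Lemma 1(a) gives it at $t$. Together with the dual bound, this yields
$$\rho(\sigma^t,\sigma)\le m(\overline s^{\,\varepsilon})-m(\underline s^{\,\varepsilon}).$$
The right side tends to zero with $\varepsilon$, by dominated convergence.

*Step 2. Otherwise $\sigma$ is unstable.*

Now $m(\underline s)<m(\overline s)$, so by duality we may assume that $m(\overline s)>m(\sigma)$. Fix $\varepsilon$, and consider any path from $\sigma$ with $\sigma_i^t(x)=b_i^\varepsilon(\nu_i^t(x))$. Choose $\varepsilon'$ so small that $b^{\varepsilon'}$ selects $\eta(\varepsilon)$-best replies. We claim that, for each $k$, $i$ and $x$,
$$\sigma_i^t(x)\ge s_i^{\varepsilon',k}(x)\quad\text{for all large }t.\tag{2}$$

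For $k=0$, induction on $t$ and Lemma 1(a) show that $q_i[\sigma](x)\preceq\nu_i^t(x)$ and $\sigma_i^t(x)\ge\hat\sigma_i(x)$ for all $t\ge1$.

Assume (2) for $k$, and fix $i$ and $x$. Let $\alpha_t$ be the $\pi_i(x)$-probability that some opponent's signal violates the inequality in (2) at date $t$. By dominated convergence, $\alpha_t\to0$. Also $q_i[s^{\varepsilon',k}](x)\preceq_{\alpha_t}q_i[\sigma^t](x)$. The weight on each fixed date vanishes, so
$$q_i[s^{\varepsilon',k}](x)\preceq_{\eta(\varepsilon)}\nu_i^t(x)\quad\text{for all large }t.$$
The action $s_i^{\varepsilon',k+1}(x)$ is an $\eta(\varepsilon)$-best reply to the belief on the left. Lemma 1(a) gives (2) for $k+1$.

It follows that $\liminf_t\sigma_i^t(x)\ge\overline s_i(x)$ in each coordinate. By Fatou's lemma, $\liminf_tm(\sigma^t)\ge m(\overline s)$. Likewise, for each $i$ and $x$,
$$\liminf_t\int e(a_{-i})\,dq_i[\sigma^t](x)\ge\int e(a_{-i})\,dq_i[\overline s](x).$$
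Averaging with the weights preserves this bound. A further use of Fatou's lemma gives $\liminf_tF(\nu^t)\ge m(\overline s)$. Since $\varepsilon$ can be arbitrarily small, $\sigma$ is unstable, with $\delta=(m(\overline s)-m(\sigma))/2$.

*Step 3. Merged signals.*

We claim that $d_i^k(x,x')<\eta(\varepsilon)$ implies $\hat\sigma_i(x')\le s_i^{\varepsilon,k}(x)$. For $k=0$ the hypothesis forces $x=x'$, and the claim is trivial. Assume it for $k$, and let $d_i^{k+1}(x,x')<\eta(\varepsilon)$. Lemma 2 gives $q_i[\sigma](x')\preceq_{\eta(\varepsilon)}q_i[s^{\varepsilon,k}](x)$. Lemma 1(a) then gives $\hat\sigma_i(x')\le s_i^{\varepsilon,k+1}(x)$.

If $x$ and $x'$ merge, the claim applies for every $\varepsilon$ and all large $k$. With its dual, it yields
$$\underline s_i(x)\le\check\sigma_i(x')\le\hat\sigma_i(x')\le\overline s_i(x).$$
A stable equilibrium is not unstable, so by Step 2 the outer terms coincide for almost every $x$. For such $x$, every $x'$ that merges with $x$, including $x$ itself, takes the pure action $\overline s_i(x)$. □

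**Proof of Theorem 2.** Lemma 1 with $\eta=0$, and induction on $t$, give
$$\hat\sigma_j^{t,c}(y)\le\check\sigma_j^{t,c'}(y)\qquad\text{for all }c<c',\ t\ge1,\ j\in N,\ y\in X_j.\tag{3}$$

Choose $\eta\in(0,1]$ so that $2\eta$ is below the bound in Lemma 1(b) for $\varepsilon$. Let $T_0=1$. Choose $T_{k+1}>T_k$ so that, from date $T_{k+1}$ on, each player puts total weight at most $\eta$ on dates before $T_k$. We claim that, for all $c$ and $j$,
$$d_j^k(y,y')<\eta\ \text{ and }\ t\ge T_k\quad\Longrightarrow\quad\hat\sigma_j^{t,c}(y')\le\check\sigma_j^{t,c+\varepsilon}(y).\tag{4}$$

For $k=0$ this is (3). Assume it for $k$, and let $d_j^{k+1}(y,y')<\eta$. By Lemma 2, $q_j[\sigma^{\tau,c}](y')\preceq_\eta q_j[\sigma^{\tau,c+\varepsilon}](y)$ for all $\tau\ge T_k$. The two types use the same weights, so
$$\nu_j^{t,c}(y')\preceq_{2\eta}\nu_j^{t,c+\varepsilon}(y)\qquad\text{for }t\ge T_{k+1}.$$
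Lemma 1(b) gives (4) for $k+1$.

Now choose $k$ with $d_i^k(x,x')<\eta$, put $T=T_k$, and fix $t\ge T$. By (3), the function $a(c)=\hat\sigma_i^{t,c}(x)$ is increasing, so it has fewer than $\#S_i$ points of discontinuity. By (3), (4) and the symmetry of $d_i^k$, the supports of $\sigma_i^{t,c}(x)$ and $\sigma_i^{t,c}(x')$ both lie between $a(c-\varepsilon)$ and $a(c+\varepsilon)$. These two actions coincide unless $c$ is within $\varepsilon$ of a discontinuity.

Finally, under an atomless distribution, the largest probability of an interval of length $2\varepsilon$ tends to zero with $\varepsilon$. □

**Proof of Theorem 3.** *Step 1. Cells.*

Take a fine finite net in $X_i$ and assign each signal to its nearest point, breaking ties in a fixed order. Each resulting cell is Borel and has non-empty interior, hence positive probability. By uniform continuity of $\pi_i$, we can arrange that $d_i^1\le\varepsilon/8$ within each cell.

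Call cells $C,D$ of player $i$ *$k$-separated* if $d_i^k(x,x')>\varepsilon$ for some $x\in C$ and $x'\in D$. These finite symmetric relations shrink as $k$ grows. Fix $k\ge1$ such that $k$-separation and $(k+1)$-separation coincide for all players, and call this relation *separation*. No cell is separated from itself. If $d_i(x,x')>\varepsilon$, the cells of $x$ and $x'$ are separated.

*Step 2. Actions.*

Let $J_i$ be the set of ordered pairs $(C,D)$ of separated cells of player $i$. Let $S_i=\{0,1\}^{J_i}$, a singleton if $J_i$ is empty. Say that $a_i$ *claims* the cell $C$ if $a_i(C,D)=1$ for every $D$ separated from $C$. Any larger action then also claims $C$.

Define $L$ and $H$ by
$$L_i(x)(C,D)=1\iff x\in C,\qquad H_i(x)(C,D)=0\iff x\in D.$$
Then $L\le H$. An action between $L_i(x)$ and $H_i(x)$ claims the cell of $x$, and claims no cell separated from it. This proves property 1.

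*Step 3. Bets.*

Fix $(C,D)\in J_i$. Choose $x\in C$, $x'\in D$ and $\varepsilon'$ with $\varepsilon<\varepsilon'<d_i^{k+1}(x,x')$. Since (1) fails at $\varepsilon'$, there are $(k,\varepsilon')$-apart sets $A,A'$ with
$$\pi_i(x)(A)+\pi_i(x')(A')>1+\varepsilon.$$
For a profile $\mathbf C=(C_j)$ of opponents' cells, let $\Theta(\mathbf C)$ be the set of states $\theta$ at which the section $A_\theta$ meets $\prod_jC_j$ in a set of positive measure, under the product of the opponents' marginals. This set is Borel by Fubini's theorem. Define the increasing event
$$E_{CD}=\bigcup_{\mathbf C}\ \Theta(\mathbf C)\times\{a_{-i}:a_j\text{ claims }C_j\text{ for each opponent }j\}.$$

Let $\sigma$ be any profile supported between $L$ and $H$. By Fubini's theorem and absolute continuity, $\pi_i(x)$-almost every $y\in A$ has $y_0\in\Theta(\mathbf C)$, where $\mathbf C$ is the profile of cells of $y$. Each opponent claims her own cell, so $E_{CD}$ occurs at such $y$.

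In contrast, $E_{CD}$ cannot occur at any $y'\in A'$. If it did, there would be $y\in A$ with $y_0=y_0'$ such that each type $y_j'$ claims the cell of $y_j$. The cells of $y_j$ and $y'_j$ would not be separated, so $d_j^k(y_j,y_j')\le\varepsilon$ for all $j\neq i$. This contradicts the choice of $A$ and $A'$.

Thus
$$q_i[\sigma](x)(E_{CD})\ge\pi_i(x)(A),\qquad q_i[\sigma](x')(E_{CD})\le1-\pi_i(x')(A')<\pi_i(x)(A)-\varepsilon.$$
Put $p_{CD}=\pi_i(x)(A)-\varepsilon/2$. Under any such $\sigma$, every type in $C$ gives $E_{CD}$ probability at least $p_{CD}+3\varepsilon/8$. Every type in $D$ gives it probability at most $p_{CD}-3\varepsilon/8$. The same bounds hold for averages of such beliefs.

*Step 4. Payoffs.*

Let
$$u_i(\theta,a)=\sum_{(C,D)\in J_i}a_i(C,D)\Big[1_{E_{CD}}(\theta,a_{-i})-p_{CD}+\kappa\,e(a_{-i})\Big],$$
where $\kappa>0$ is so small that $\kappa\,e(a_{-i})\le\varepsilon/8$ always. Payoffs are additive in the coordinates of $a_i$, and each bracket is strictly increasing in $a_{-i}$. So this is a finite GSSC.

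Let $I=(-\varepsilon/8,\varepsilon/8)$ and $c\in I$. Consider $\Gamma^c$, with beliefs generated by profiles between $L$ and $H$. By Step 3, types in $C$ strictly prefer $a_i(C,D)=1$, and types in $D$ strictly prefer $a_i(C,D)=0$. All best replies therefore lie between $L$ and $H$. Induction on $t$ gives property 2, and Lemma 3 gives property 3. □

**Proof of Theorem 4.** We use the notation from the proof of Theorem 1. By duality, assume that $m(\overline s)>m(\sigma)$. Take $\gamma\in(0,1)$ smaller than $m(\overline s)-m(\sigma)$. We stop each biased sequence when its aggregate action has risen by $\gamma$, and then let the bias vanish. A limit of this kind is used by Dancer and Hess [10] for continuous monotone maps.

*Step 1. A nearby profile that lies below its largest best reply.*

Put $s^{\varepsilon,-1}=\sigma$. For every $k\ge-1$ we have $s^{\varepsilon,k+1}\le b^\varepsilon(q[s^{\varepsilon,k}])$, and the support of $s^{\varepsilon,k}$ lies below $s^{\varepsilon,k+1}$. Since $\lim_km(s^{\varepsilon,k})\ge m(\overline s)$, there are $k\ge-1$ and $\alpha\in[0,1]$ such that the profile
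$$z_i^\varepsilon=(1-\alpha)s_i^{\varepsilon,k}+\alpha\,s_i^{\varepsilon,k+1},$$
a mixture of measures, has $m(z^\varepsilon)=m(\sigma)+\gamma$. By monotonicity,
$$\sigma\le z^\varepsilon,\qquad\hat z^\varepsilon\le b^\varepsilon(q[z^\varepsilon]).\tag{5}$$

Strategies are sequentially compact in the topology of integration against functions in $L^1(P_i;C(S_i))$; see [4]. Take a sequence $\varepsilon\to0$ along which $z^\varepsilon$ converges to a profile $z$. Then $m(z)=m(\sigma)+\gamma$. Testing against a countable dense family of continuous increasing functions shows that $\sigma\le z$ almost everywhere. Hence $\rho(z,\sigma)=\gamma$.

Fix $i$, $x$ and $a_i$. The product of $u_i(y_0,a_i,a_{-i})$ and the density of $\pi_i(x)$ belongs to $L^1(\bigotimes_{j\ne i}P_j;C(S_{-i}))$. Finite sums of products $h_0(y_0)\prod_jh_j(y_j,a_j)$ are dense in that space. So the expected payoff of $a_i$ under $q_i[z^\varepsilon](x)$ converges to its expected payoff under $q_i[z](x)$. By equicontinuity, the convergence is uniform in $a_i$.

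Every limit point of $b_i^\varepsilon(q_i[z^\varepsilon](x))$ is therefore a best reply to $q_i[z](x)$, and lies below $B_i(x):=\beta_i^0(q_i[z](x))$. By (5) and dominated convergence,
$$\iint|(a-B_i(x))^+|\,z_i^\varepsilon(x)(da)\,dP_i(x)\to0 .$$
The same integral for $z_i$ is thus zero. So $\hat z\le B$ almost everywhere.

*Step 2. The perturbation.*

Let $\sigma_i^0$ follow $z_i$ with probability $1-\gamma$, and take the action $\max S_i$ with probability $\gamma$. Then $\rho(\sigma^0,\sigma)$ is at most a constant times $\gamma$, and so is less than $\delta$ if $\gamma$ is small.

We show by induction that $\check\sigma^t\ge B$ almost everywhere for all $t\ge1$. Suppose this holds at all positive dates before $t$. Then $z\le\sigma^\tau$ almost everywhere for all $\tau<t$, including $\tau=0$. Let $x$ be a type with no ties at the extremes, and let $a$ be a best reply to $\nu_i^t(x)$.

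*Case 1.* The belief $q_i[z](x)$ is concentrated on $a_{-i}=\max S_{-i}$. Then so is each $q_i[\sigma^\tau](x)$ with $\tau<t$. Hence $\nu_i^t(x)=q_i[z](x)$, and uniqueness of the best reply gives $a=B_i(x)$.

*Case 2.* It is not so concentrated. Suppose that $a\not\ge B_i(x)$. The function
$$h(\theta,a_{-i})=u_i(\theta,B_i(x),a_{-i})-u_i(\theta,a\wedge B_i(x),a_{-i})$$
is strictly increasing in $a_{-i}$, and $\int h\,dq_i[z](x)\ge0$. Passing from $z$ to $\sigma^0$ lowers no action, and with probability $\gamma^{n-1}$ it raises all opponents' actions to the top. So $\int h\,dq_i[\sigma^0](x)>0$. The other dates contribute non-negative terms, and $w_i^{t,0}(x)>0$. Therefore $\int h\,d\nu_i^t(x)>0$. By supermodularity, $a\vee B_i(x)$ is strictly better than $a$, a contradiction.

This completes the induction. Hence $\sigma^t\ge z$ almost everywhere at all dates. Both $m(\sigma^t)$ and $F(\nu^t)$ are then at least $m(z)=m(\sigma)+\gamma$. □

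## References

[1] C.D. Aliprantis, K.C. Border, Infinite Dimensional Analysis, third ed., Springer, Berlin, 2006.

[2] G.-M. Angeletos, Idiosyncratic sentiments and coordination failures, Mimeo, MIT, 2008.

[3] R.J. Aumann, Subjectivity and correlation in randomized strategies, J. Math. Econ. 1 (1974) 67–96.

[4] E.J. Balder, Generalized equilibrium results for games with incomplete information, Math. Oper. Res. 13 (1988) 265–276.

[5] A. Beggs, Learning in Bayesian games with binary actions, B.E. J. Theor. Econ. 9 (2009).

[6] M. Benaïm, M. Faure, Stochastic approximation, cooperative dynamics and supermodular games, Ann. Appl. Probab. 22 (2012) 2133–2164.

[7] D. Cass, K. Shell, Do sunspots matter?, J. Polit. Econ. 91 (1983) 193–227.

[8] Y.-C. Chen, A. Di Tillio, E. Faingold, S. Xiong, Uniform topologies on types, Theor. Econ. 5 (2010) 445–478.

[9] Correlated equilibrium: anything goes, Preprint, arXiv:2612.26748, 2026.

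[10] E.N. Dancer, P. Hess, Stability of fixed points for order-preserving discrete-time dynamical systems, J. Reine Angew. Math. 419 (1991) 125–139.

[11] E. Dekel, D. Fudenberg, S. Morris, Topologies on types, Theor. Econ. 1 (2006) 275–309.

[12] F. Echenique, Mixed equilibria in games of strategic complementarities, Econ. Theory 22 (2003) 33–44.

[13] F. Echenique, A. Edlin, Mixed equilibria are unstable in games of strategic complements, J. Econ. Theory 118 (2004) 61–79. See also [12].

[14] B. Efron, Increasing properties of Pólya frequency functions, Ann. Math. Statist. 36 (1965) 272–279.

[15] J.C. Ely, M. Pęski, Hierarchies of belief and interim rationalizability, Theor. Econ. 1 (2006) 19–65.

[16] D. Fehr, F. Heinemann, A. Llorente-Saguer, The power of sunspots: an experimental analysis, J. Monet. Econ. 103 (2019) 123–136.

[17] D.M. Frankel, S. Morris, A. Pauzner, Equilibrium selection in global games with strategic complementarities, J. Econ. Theory 108 (2003) 1–44.

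[18] M.W. Hirsch, Stability and convergence in strongly monotone dynamical systems, J. Reine Angew. Math. 383 (1988) 1–53.

[19] J. Hofbauer, W.H. Sandholm, On the global convergence of stochastic fictitious play, Econometrica 70 (2002) 2265–2294.

[20] T. Kamae, U. Krengel, G.L. O'Brien, Stochastic inequalities on partially ordered spaces, Ann. Probab. 5 (1977) 899–912.

[21] Q. Liu, On redundant types and Bayesian formulation of incomplete information, J. Econ. Theory 144 (2009) 2115–2145.

[22] P. Milgrom, J. Roberts, Rationalizability, learning, and equilibrium in games with strategic complementarities, Econometrica 58 (1990) 1255–1277.

[23] P. Milgrom, R. Weber, Distributional strategies for games with incomplete information, Math. Oper. Res. 10 (1985) 619–632.

[24] Y. Mitkov, Private sunspots in games of coordinated attack, Theor. Econ. 20 (2025) 427–451.

[25] S. Morris, R. Rob, H.S. Shin, p-Dominance and belief potential, Econometrica 63 (1995) 145–157.

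[26] S. Morris, M. Yildiz, Crises: equilibrium shifts and large shocks, Amer. Econ. Rev. 109 (2019) 2823–2854.

[27] D.M. Topkis, Supermodularity and Complementarity, Princeton University Press, Princeton, NJ, 1998.

[28] X. Vives, Nash equilibrium with strategic complementarities, J. Math. Econ. 19 (1990) 305–321.

[29] M. Woodford, Learning to believe in sunspots, Econometrica 58 (1990) 277–307.
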